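# A Short Proof of a Corrected Multiplier Selection Theorem for Parameterized Robust Counterparts

Claude

*Autonomous unpublished manuscript*

## Abstract

Input-affine uncertainty can be removed from a strict Lie derivative constraint by a parameterized robust counterpart. Miller and Sznaier state that the multipliers of this counterpart can be chosen continuous in the parameter, and polynomial when the matrices describing the uncertainty set are constant. Both claims fail in the generality printed. This paper gives a short proof of a corrected theorem. We assume a compact parameter set, continuous data, pointwise feasibility, and their interior-point condition on the multipliers. If the matrix of the counterpart's linear equations has constant rank, then continuous multipliers exist. If this matrix is also polynomial, then polynomial multipliers exist exactly when the equations alone have a polynomial solution. These conditions hold for nonempty bounded uncertainty sets with constant describing matrices, provided that the coefficients of the uncertain variable are polynomial. The proof solves the equations, averages finitely many pointwise solutions, and applies the Stone–Weierstrass theorem once. Counterexamples show that the added hypotheses cannot be dropped.

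## 1 Introduction

This paper concerns inequalities imposed along an input-affine system

$$\dot x=f_0(t,x)+\textstyle\sum_{\ell=1}^L w_\ell f_\ell(t,x),\qquad w\in W(t,x),\tag{1}$$

where $y=(t,x)$ ranges over a compact set and $W$ is described by a conic constraint. Peak estimation and reachability programs require an auxiliary function to decrease for every admissible input. A robust counterpart [2] exchanges the input for multipliers that depend on $y$. Sum of Squares (SOS) methods search only over polynomial multipliers, so one needs to know that this restriction loses nothing.

The main theorem of Miller and Sznaier [1, Theorem 3.2] addresses this point. Their argument studies lower semicontinuity of a family of set-valued maps and invokes Michael's selection theorem [3]. It then approximates three functions separately, shifts by the incenters of the cones, and balances four kinds of tolerances. A related selection argument appears in [4].

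That theorem is false as printed (Section 4). The continuous claim needs a rank condition, and the polynomial claim needs some of the data to be polynomial. We prove the theorem with these corrections. In the setting of [1], where $W$ is nonempty and compact, the rank condition concerns only the matrix of the lifting variables. It holds automatically when that matrix is constant or absent.

Strict inequalities without equations are well understood. Bliman [5] and Gusev [6] showed that a strict Linear Matrix Inequality (LMI) with continuous data on a compact parameter set has a polynomial solution if it is solvable at every parameter. Ahmadi and El Khadir [7] obtain polynomial solutions of strictly feasible time-varying semidefinite programs. Wang [8] obtains SOS multipliers for polynomial problems with affine parameters under a restricted Archimedean hypothesis, using separation, the spectral theorem, and representing measures. Continuous solvability of linear equations of varying rank is a delicate problem, treated by Fefferman and Kollár [9].

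Our proof reduces the counterpart to the situation of [5, 6] by solving its equations *before* making any selection. All remaining constraints are then open, and small errors need no repair. The ingredients are known. A nullspace parameterization and a shift into the interior of the cone both occur in [1]. The kernel formula is the Cayley–Hamilton device of Decell [10]. The averaging step is the classical partition-of-unity construction, which also underlies [3]. All three steps are proved below.

The contributions of this paper are:

- A three-step proof of continuous and polynomial selection for feasible constant-rank counterparts, with no set-valued analysis
- An exact criterion for polynomial multipliers when the equation matrix is polynomial and of constant rank, but not necessarily constant
- Removal of the Slater assumption A4' of [1]
- Counterexamples to the printed statement, and a proof that locally constant rank is necessary if continuous multipliers are to exist for all feasible data

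Section 2 fixes notation and reviews robust counterparts. Section 3 proves the selection theorem and applies it to Lie constraints. Section 4 presents the counterexamples, and Section 5 concludes. Appendix A proves pointwise duality, and Appendix B proves necessity of the rank condition. The selection proof uses neither appendix.

## 2 Preliminaries

### 2.1 Acronyms/Initialisms

**LMI** Linear Matrix Inequality

**SOS** Sum of Squares

### 2.2 Notation

The dual of a cone $K\subseteq\mathbb R^m$ is $K^*=\{\zeta:\zeta^T\kappa\ge0\ \ \forall\kappa\in K\}$. The pseudoinverse of a matrix $B$ is $B^+$, the vector of ones is $\mathbf 1$, and semicolons denote vertical stacking. A function on $Y\subset\mathbb R^d$ is *polynomial* if it is the restriction of a polynomial. A *selection* of a set-valued map $S$ is a function $z$ with $z(y)\in S(y)$ for all $y\in Y$.

### 2.3 Analysis

The Stone–Weierstrass theorem states that a continuous map from a compact subset of $\mathbb R^d$ to $\mathbb R^N$ is a uniform limit of polynomial maps.

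Appendix A uses two further facts [11, Theorems 11.3 and 14.1]. For two disjoint nonempty convex subsets of a Euclidean space, some nonzero linear functional has its supremum on the first at most its infimum on the second. A nonempty closed convex cone satisfies $K^{**}=K$.

### 2.4 Robust Counterparts

Let $A\in\mathbb R^{m\times L}$, $G\in\mathbb R^{m\times q}$ and $e\in\mathbb R^m$ describe the uncertainty set

$$W=\{w\in\mathbb R^L:\ \exists\lambda\in\mathbb R^q,\ \ Aw+G\lambda+e\in K\}.\tag{2}$$

Given $a_0\in\mathbb R^r$, $a_\bullet\in\mathbb R^{r\times L}$, $b_0\in\mathbb R$ and $b_\bullet\in\mathbb R^L$, the strict robust inequality in $\beta\in\mathbb R^r$ is

$$\beta^T(a_0+a_\bullet w)<b_0+b_\bullet^Tw\qquad\forall w\in W.\tag{3}$$

Write $z=(\zeta,\beta)\in\mathbb R^N$ with $N=m+r$, and set

$$M=\begin{bmatrix}A^T&a_\bullet^T\\ G^T&0\end{bmatrix},\qquad c=\begin{bmatrix}b_\bullet\\0\end{bmatrix},\qquad g=\begin{bmatrix}e\\a_0\end{bmatrix}.$$

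The solution set of the robust counterpart of (3) is

$$S=\{z=(\zeta,\beta):\ Mz=c,\quad \zeta\in K^*,\quad g^Tz<b_0\}.\tag{4}$$

The next statement is standard conic duality, with strict feasibility placed on the multiplier side.

**Proposition 2.1.** *Let $K$ be a closed convex cone and let $W\neq\varnothing$. Suppose that some $\hat\zeta\in\operatorname{int}K^*$ has $A^T\hat\zeta=0$ and $G^T\hat\zeta=0$. Then $\beta$ satisfies (3) if and only if $(\zeta,\beta)\in S$ for some $\zeta$.*

*Proof.* See Appendix A. ∎

## 3 Decomposed Lie Constraint

### 3.1 Parameterized Robust Counterparts

All data except $K$ now depend on a parameter $y\in Y\subset\mathbb R^d$. We keep the labels of [1] for the following assumptions:

- **A1'** $K$ is a convex pointed cone.
- **A2'** $Y$ is compact.
- **A3'** $a_0,a_\bullet,b_0,b_\bullet,A,G,e$ are continuous on $Y$.
- **A5'** For each $y$, some $\hat\zeta\in\operatorname{int}K^*$ has $A(y)^T\hat\zeta=0$ and $G(y)^T\hat\zeta=0$.
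- **A6'** (optional) $A$ and $G$ are constant.

Assumption A4' of [1] requires a nonempty $W(y)$ to be a singleton or to have a Slater point when $K$ is not polyhedral. We never use it.

Theorem 3.2 of [1] asserts that $S$ has a continuous selection under A1'–A5', and a polynomial selection under A1'–A6'. It takes for granted the necessary condition

- **F** $S(y)\ne\varnothing$ for each $y\in Y$.

If $K$ is closed, A5' holds, and each $W(y)$ is nonempty, then Proposition 2.1 shows that F just means that (3) is solvable at each $y$. The nonnegative, second-order and semidefinite cones used in [1] are all closed.

**Theorem 3.1.** *Assume A1'–A3', A5' and F, and let $M(y)$ have constant rank.*

1. *$S$ has a continuous selection.*
2. *If $M$ is polynomial, then $S$ has a polynomial selection if and only if the equation $M(y)z(y)=c(y)$ has a polynomial solution on $Y$.*

*In both cases the selection can be chosen with $\zeta(y)\in\operatorname{int}K^*$ for all $y$.*

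*Proof.* The "only if" in part 2 is immediate. We construct both selections at once.

*Step 1: Solve the equations.* Let $k$ be the rank of $M$, and let $P=M^TM$. Write

$$\det(sI-P)=s^{N-k}\chi(s),\qquad \chi(s)=\chi(0)-s\,\eta(s).$$

The roots of $\chi$ are the nonzero eigenvalues of $P$, so $\chi(0)\neq0$. Since $k$ is fixed, the coefficients of $\chi$ and $\eta$ are fixed polynomials in the entries of $M$. Define the continuous functions of $y$

$$Q=\chi(P),\qquad \theta=\eta(P)M^Tc/\chi(0).\tag{5}$$

Diagonalizing $P$ shows that $Q/\chi(0)$ is the orthogonal projector onto $\ker P=\ker M$. By F, at each $y$ there is a $z$ with $Mz=c$. Then $\theta=\eta(P)Pz/\chi(0)=z-Qz/\chi(0)$, so $M\theta=c$. Hence

$$\{z:M(y)z=c(y)\}=\{\theta(y)+Q(y)h:\ h\in\mathbb R^N\}.\tag{6}$$

In part 2, $Q$ is polynomial, and we replace $\theta$ by the given polynomial solution. This preserves (6).

*Step 2: Move into the interior.* Let $U$ be the set of $(y,h)\in Y\times\mathbb R^N$ for which $z=(\zeta,\beta)=\theta(y)+Q(y)h$ satisfies

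$$\zeta\in\operatorname{int}K^*,\qquad g(y)^Tz<b_0(y).$$

The set $U$ is open in $Y\times\mathbb R^N$, and each slice $U_y=\{h:(y,h)\in U\}$ is convex. Each slice is also nonempty. Indeed, take $z\in S(y)$ and $\hat\zeta$ from A5'. For small $\epsilon>0$, the point $z+\epsilon(\hat\zeta,0)$ satisfies the equations and both displayed conditions, and by (6) it comes from some $h$.

*Step 3: Average and approximate.* Let $\delta(y,h)$ be the minimum of $1$ and the distance from $(y,h)$ to $(Y\times\mathbb R^N)\setminus U$. This function is continuous, and it is positive exactly on $U$. The open sets $\{y:\delta(y,h)>0\}$, $h\in\mathbb R^N$, cover $Y$. By compactness, finitely many of them do, say for $h_1,\dots,h_J$. The continuous function

$$\bar h(y)=\frac{\sum_j\delta(y,h_j)\,h_j}{\sum_j\delta(y,h_j)}$$

is at each $y$ a convex combination of points of $U_y$. Therefore $\rho=\min_{y\in Y}\delta(y,\bar h(y))$ is positive. By Stone–Weierstrass, there is a polynomial $h$ with $\|h(y)-\bar h(y)\|_2<\rho$ on $Y$, so its graph lies in $U$. Thus

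$$z(y)=\theta(y)+Q(y)h(y)$$

is a continuous selection of $S$ with $\zeta(y)\in\operatorname{int}K^*$. In part 2 it is polynomial. ∎

**Remark 1.** Part 1 holds on any compact metric space $Y$, by stopping at $\bar h$. It also holds for locally constant rank, since $Y$ then splits into finitely many disjoint compact sets on which the rank is constant.

The dynamical setting of [1] assumes that the uncertainty sets are nonempty and compact. In that setting the corrected theorem reads as follows.

**Corollary 3.2.** *Assume A1'–A3', A5' and F, and let each $W(y)$ be nonempty and bounded.*

1. *If $G(y)$ has constant rank, then $S$ has a continuous selection.*
2. *If A6' holds and $a_\bullet,b_\bullet$ are polynomial, then $S$ has a polynomial selection.*

*Proof.* Let $\Phi=[A,G]$. If $Aw+G\lambda=0$, then $W(y)$ is invariant under translation by $w$, which forces $w=0$. Hence $\ker M^T=\ker\Phi=\{0\}\times\ker G$, and $\operatorname{rank}M=L+\operatorname{rank}G$. The rank of $M$ is therefore constant in both parts.

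The vector $c$ is orthogonal to $\ker\Phi$, so it lies in the range of $\Phi^T$. In part 2, it follows that $z=((\Phi^T)^+c,\,0)$ is a polynomial solution of $Mz=c$. Apply Theorem 3.1. ∎

**Remark 2.** No assumption on $W$ is needed in part 2 if $a_\bullet$ is constant, in particular if $r=0$. The matrix $M$ is then constant, and $M^+c$ is a polynomial solution.

The conclusion of [1] asks when A6' can be relaxed. Theorem 3.1(2) gives an exact criterion for polynomial $M$ of constant rank. When the criterion fails for polynomial $c$, one explicit denominator suffices.

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, let $M$ and $c$ be polynomial. The product $\Delta$ of the nonzero eigenvalues of $M^TM$ is a positive polynomial on $Y$, and $S$ has a selection $z/\Delta$ with $z$ polynomial.*

*Proof.* We have $\Delta=(-1)^k\chi(0)$. Multiplying $b_0$ and $b_\bullet$ by $\Delta$ replaces $S$ by $\Delta S$. By (5), the new equations have the polynomial solution $\Delta\theta$, so Theorem 3.1(2) applies. ∎

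The rank condition in Remark 1 is the weakest condition on $M$ that gives continuous selections for all feasible data.

**Proposition 3.4.** *Assume A1', A2' and A5', with $A,G,a_\bullet$ continuous. If $\operatorname{rank}M$ is not locally constant, then there are polynomial data $e,a_0,b_0,b_\bullet$ for which F holds and $S$ has no continuous selection.*

*Proof.* See Appendix B. ∎

### 3.2 Robust Lie Decomposition

Let $X$ be compact, and let $Y=[0,T]\times X$. Let $f_0,\dots,f_L$ be continuous and $v\in C^1(Y)$, and write $\mathcal L_{f_0}v=\partial_tv+f_0\cdot\nabla_xv$. The strict Lie constraint for (1) is

$$\mathcal L_{f_0}v+\textstyle\sum_\ell w_\ell\,f_\ell\cdot\nabla_xv<0\qquad\forall y\in Y,\ w\in W(y).\tag{7}$$

**Corollary 3.5.** *Assume A1' and A5', with $K$ closed, $A,G,e$ continuous, $\operatorname{rank}G$ constant, and each $W(y)$ nonempty and bounded. Then (7) holds if and only if some continuous $\zeta:Y\to K^*$ satisfies*

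$$\mathcal L_{f_0}v+e^T\zeta<0,\qquad G^T\zeta=0,\qquad (A^T\zeta)_\ell+f_\ell\cdot\nabla_xv=0\quad(\ell=1,\dots,L).$$

*If A6' holds and $v,f_1,\dots,f_L$ are polynomial, then $\zeta$ can be taken polynomial.*

*Proof.* Constraint (7) is (3) with $r=0$, $b_0=-\mathcal L_{f_0}v$ and $(b_\bullet)_\ell=-f_\ell\cdot\nabla_xv$. Combine Proposition 2.1 with Corollary 3.2. ∎

## 4 Examples

Each example satisfies A1'–A5' of [1] together with F. The cones are nonnegative orthants, so A4' is vacuous, and $\hat\zeta=\mathbf 1$ verifies A5'. The examples in Sections 4.2 and 4.3 also satisfy A6'.

### 4.1 Varying Rank

Let $Y=[0,1]^2$, $K=\mathbb R^4_{\ge0}$, $r=0$, $b_0=2$, $b_\bullet=1$, and

$$A=[1;-1;1;-1],\qquad G=[y_1;-y_1;-y_2;y_2],\qquad e=\mathbf 1.$$

The constraints in (2) are $|w+y_1\lambda|\le1$ and $|w-y_2\lambda|\le1$. Since $w$ lies between $w+y_1\lambda$ and $w-y_2\lambda$, and $\lambda=0$ is allowed, we have $W(y)=[-1,1]$ for every $y$.

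With $u_1=\zeta_1-\zeta_2$ and $u_2=\zeta_3-\zeta_4$, the equations are

$$u_1+u_2=1,\qquad y_1u_1=y_2u_2.$$

They have a nonnegative solution at each $y$, and then $(u_1,0,u_2,0)\in S(y)$. However, $u_1=0$ when $y_2=0<y_1$, while $u_1=1$ when $y_1=0<y_2$. No selection is continuous at the origin.

The continuous claim of [1] thus fails even with polynomial data and a fixed compact $W$. Appendix B of [1] infers lower semicontinuity from an interior point of the cone, but such a point does not control equations whose rank changes.

### 4.2 Non-Polynomial Coefficients

Let $Y=[0,1]$, $K=\mathbb R^2_{\ge0}$, $q=0$, $A=[1;-1]$ and $e=\mathbf 1$, so that $W=[-1,1]$.

First take $r=0$, $b_0=3$ and $b_\bullet=\exp(y)$. Then $(\exp(y),0)\in S(y)$, but $\zeta_1-\zeta_2=\exp(y)$ has no polynomial solution.

Next take $r=1$, $a_0=-3$, $a_\bullet=\exp(y)$ and $b_0=b_\bullet=0$. Then $(0,\exp(y),1)\in S(y)$. A polynomial solution of $\zeta_2-\zeta_1=\exp(y)\beta$ must have $\beta=0$. The strict inequality then becomes $\zeta_1+\zeta_2<0$, which is impossible in $K^*$.

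Hence neither polynomiality hypothesis can be dropped from Corollary 3.2(2). Both hold in the application to polynomial dynamics in [1, Theorem 4.1].

### 4.3 Unbounded or Empty Uncertainty

Let $Y=[0,1]$, $K=\mathbb R_{\ge0}$, $q=0$, $A=0$, $r=1$, $a_0=0$, $a_\bullet=1+y$ and $b_0=b_\bullet=1$. The choice $e=1$ gives $W=\mathbb R$, and $e=-1$ gives $W=\varnothing$. In both cases $(0,1/(1+y))\in S(y)$, and every selection has $\beta=1/(1+y)$. No polynomial selection exists, although all data are polynomial.

## 5 Conclusion

Under the compactness, continuity, feasibility and interior-point assumptions above, a constant-rank robust counterpart becomes an open convex constraint once its equations are solved. One weighted average and one polynomial approximation then produce continuous multipliers. These multipliers are polynomial when the equation matrix and one solution of the equations are polynomial. This proves the corrected form of [1, Theorem 3.2], including the case of a fixed nonempty bounded uncertainty set with polynomial dynamics. The argument gives no degree bound, and obtaining one in terms of the feasibility margin is a natural next question.

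## A Pointwise Duality

This appendix proves Proposition 2.1. Put $\Phi=[A,G]$, $\gamma=[b_\bullet-a_\bullet^T\beta;\,0]$ and $\gamma_0=b_0-a_0^T\beta$. With $u=(w,\lambda)$, inequality (3) says that

$$\Phi u+e\in K\ \Longrightarrow\ \gamma_0+\gamma^Tu>0.\tag{8}$$

Membership $(\zeta,\beta)\in S$ says that $\zeta\in K^*$, $\Phi^T\zeta=\gamma$ and $e^T\zeta<\gamma_0$. Such a $\zeta$ gives (8), because $\gamma_0+\gamma^Tu>\zeta^T(\Phi u+e)\ge0$.

Conversely, assume (8). The set $\{u:\Phi u+e\in K\}$ is nonempty and invariant under translation by $\ker\Phi$, so $\gamma\perp\ker\Phi$. Hence $V=\{\zeta:\Phi^T\zeta=\gamma\}$ is nonempty.

Suppose that no $\zeta$ has $(\zeta,\beta)\in S$. Then the affine set $\{(\zeta,\gamma_0-e^T\zeta):\zeta\in V\}$ misses the nonempty convex cone $\operatorname{int}K^*\times(0,\infty)$. Separation gives $(\kappa,\tau)\ne0$ with $\kappa\in K^{**}=K$, $\tau\ge0$ and

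$$(\kappa-\tau e)^T\zeta+\tau\gamma_0\le0\qquad\forall\zeta\in V.$$

A linear function that is bounded above on $V$ vanishes on $\ker\Phi^T$. Therefore $\kappa-\tau e=\Phi u$ for some $u$, and $\gamma^Tu+\tau\gamma_0\le0$.

If $\tau>0$, then $u/\tau$ violates (8). If $\tau=0$, then $\kappa=\Phi u$ is a nonzero element of $K$, so $0<\hat\zeta^T\kappa=(\Phi^T\hat\zeta)^Tu=0$. Both cases are contradictory. ∎

## B Necessity of the Rank Condition

This appendix proves Proposition 3.4. Rank is lower semicontinuous, so there are points $y_j\to y_*$ in $Y$ with $\operatorname{rank}M(y_j)>\operatorname{rank}M(y_*)$. By a dimension count, the row space of $M(y_j)$ contains a unit vector $g_j\in\ker M(y_*)$. After passing to a subsequence, $g_j$ converges to a unit vector $g\in\ker M(y_*)$.

Let $\hat z=(\hat\zeta,0)$ come from A5' at $y_*$. Changing the signs of $g$ and all $g_j$ if needed, assume $g^T\hat z\le0$. Choose the data

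$$[e;a_0]=g,\qquad b_\bullet=0,\qquad b_0(y)=\|y-y_*\|_2^2.$$

Then $0\in S(y)$ for $y\ne y_*$, and $\hat z-\epsilon g\in S(y_*)$ for small $\epsilon>0$. Thus F holds.

Any selection satisfies $M(y_j)z(y_j)=0$, and hence $g_j^Tz(y_j)=0$. If it were continuous, then $g^Tz(y_*)=0=b_0(y_*)$, which violates the strict inequality in (4). ∎
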